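# Probing Before Acting: The Message Complexity of Distributed Experts against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem, one of $k$ sites chooses among $n$ experts in each of $T$ rounds, and only that site sees the losses. Full communication gives regret $O(\sqrt{T\ln n})$, and no communication gives $O(\sqrt{kT\ln n})$. Kanade, Liu, and Radunović (2012) asked whether $o(T)$ messages can improve on the latter bound against an adaptive adversary. We show that they can. The number of messages needed for regret of the optimal order is
$$\Theta\big(\min\{T,\ (k^2T^2\ln n)^{1/3}\}\big).$$
For a larger regret target $R$, our protocol sends $O(T(k\ln n/R)^{2/3})$ messages. When $n\ge k^2$, it is optimal up to a constant factor until $R$ reaches the order of the no-communication bound. We also show that the answer becomes negative if the adversary may inspect a round's messages before fixing that round's loss.

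## 1 Introduction

Online prediction services often run on many machines. Each machine answers its own queries from a cached model and collects its own feedback. Pooling the feedback improves decisions but costs messages. The difficulty grows when the environment reacts to the service, because it can then exploit a cached model until the next refresh.

Kanade, Liu, and Radunović [1] formalized this tradeoff as the *site prediction model* of distributed experts. There are two baselines. Centralized Hedge [2] has regret $O(\sqrt{T\ln n})$ and sends $\Theta(T)$ messages. Independent copies of Hedge send nothing and have regret $O(\sqrt{kT\ln n})$. For an oblivious adversary, $T\ge2k^{2.3}$, and $\epsilon\in(0,1/5)$, the protocol of [1] has regret $O(\ln n\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^\epsilon)$ messages. The authors left open whether any protocol with sublinear communication beats the no-communication regret against an *adaptive* adversary. To our knowledge, none has been found.

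Existing tools do not answer this question. The shrinking dartboard algorithm [3] rarely changes its expert, but guarantees of that kind fail against adaptive adversaries [4]. Label-efficient prediction [5] saves reports from the sites, but it assumes that one node makes every decision. Recent work on distributed experts [6, 7] also lets the coordinator decide, with each loss split among several servers.

We use the fact that an adaptive adversary knows the past but not the coins of the current round. With a small probability, a queried site fetches one accumulated number from a random site just before acting. These rare probes earn enough to pay for the staleness of the cache in all other rounds.

We make three contributions. First, we give a protocol that attains any regret $R\ge25\sqrt{T\ln n}$ with $O(T(k\ln n/R)^{2/3})$ messages, against an adversary that sees all past states and coins. Second, we prove lower bounds that match up to constants, for every $n$ at the optimal regret order and along the whole curve when $n\ge k^2$. Third, we determine the effect of timing within a round. If the loss may depend on the current round's messages, then beating the no-communication regret takes $\Omega(T)$ messages. The question of [1] is therefore settled under both conventions.

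## 2 Problem Formulation and Staleness

A coordinator is connected to $k$ sites. There are $n\ge2$ experts and a known horizon $T$. We write $\Lambda=\ln n$. In round $t$, the adversary fixes a site $s_t$ and a loss vector $\ell_t\in[0,1]^n$. Site $s_t$ is queried, chooses an expert $a_t$, and then observes $\ell_t$.

**Assumption 2.1.** Each message passes instantly between the coordinator and one site. A node acts only when it is queried or receives a message. The queried site may start a conversation before choosing $a_t$ and another after observing $\ell_t$. During a conversation, the coordinator may contact any sites. Every node has fresh private coins in every round.

Communication before the action is also used by the full-communication protocol of [1]. Our protocol sends $O(n)$ numbers per message, as in [1], and needs no clock. Our lower bounds allow messages of any length and let the nodes read $t$.

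**Definition 2.1 (Adversary, Regret, and Message Complexity).** An *adaptive* adversary chooses $(s_t,\ell_t)$, possibly at random, from all actions, messages, states, and coins of rounds $1,\dots,t-1$. The regret is
$$\operatorname{Reg}=\sum_{t=1}^T\ell_t(a_t)-\min_i\sum_{t=1}^T\ell_t(i).$$
Let $C^*(R)$ be the infimum of all $C$ such that some protocol has expected regret at most $R$, and sends at most $C$ messages in expectation, against every adaptive adversary. We abbreviate
$$K=\frac{R^2}{T\Lambda},\qquad Q=T\Big(\frac{k\Lambda}{R}\Big)^{2/3}=\Big(\frac{k^2T^2\Lambda}{K}\Big)^{1/3}.$$

The two baselines correspond to $K=\Theta(1)$ and $K=\Theta(k)$.

We call an adversary *rushing* if it may also see whether a conversation preceded the action of round $t$ before it fixes $\ell_t$. The distinction matters when comparing with [1, Theorem 3]. That theorem states that regret $o(\sqrt{kT})$ with two experts requires $(1-o(1))T/k$ messages against an adaptive adversary. Our upper bound is $o(T/k)$ when $T\gg k^5$, so the statement cannot hold under Assumption 2.1 and Definition 2.1. Against rushing adversaries it does hold, and Proposition 4.1 strengthens it to $\Omega(T)$.

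**Definition 2.2 (Staleness).** Fix $\eta>0$ and split an interval of rounds into consecutive blocks $e=1,\dots,E$. Let $B_e$ be the total loss vector of block $e$, and let $\pi_e(i)\propto\exp(-\eta\sum_{e'<e}B_{e'}(i))$. Put
$$X_e(i)=\langle\pi_e,B_e\rangle-B_e(i),\qquad V_e=\mathbb E_{i\sim\pi_e}X_e(i)^2.$$
The *staleness* of block $e$ is
$$D_e=\frac1\eta\,\mathrm{KL}(\pi_e\|\pi_{e+1})=\frac1\eta\ln\mathbb E_{i\sim\pi_e}\exp(\eta X_e(i)).$$

Both our upper and lower bounds start from the following form of the standard Hedge analysis.

**Proposition 2.1 (Regret of a Cached Model).** For every loss sequence,
$$\sum_e\langle\pi_e,B_e\rangle-\min_i\sum_eB_e(i)=\sum_eD_e+\frac1\eta\ln\big(n\|\pi_{E+1}\|_\infty\big),\tag{1}$$
and the last term lies in $[0,\Lambda/\eta]$. If block $e$ has at most $1/\eta$ rounds, then
$$\eta V_e/4\le D_e\le\eta V_e.\tag{2}$$

*Proof.* Let $L=\sum_eB_e$. Telescoping gives
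$$\sum_eD_e=\sum_e\langle\pi_e,B_e\rangle+\frac1\eta\ln\Big(\frac1n\sum_i\exp(-\eta L(i))\Big).$$
Also, $\|\pi_{E+1}\|_\infty=\exp(-\eta\min_iL(i))/\sum_i\exp(-\eta L(i))\in[1/n,1]$. This proves (1).

For (2), note that $X_e$ has mean zero and $|\eta X_e|\le1$. Apply $1+y+y^2/3\le\exp(y)\le1+y+y^2$ for $|y|\le1$. Then use $\ln(1+x)\le x$, and $\ln(1+x)\ge3x/4$ for $0\le x\le1/3$. ∎

## 3 Algorithm Design

Our protocol lets every site cache the Hedge distribution from the latest refresh. By (1), playing this distribution costs an extra $D_e$ between refreshes. The sites recover this cost through small deviations from the cache, which we call bets. Using occasional communication to earn negative regret is an idea of [1], who synchronize throughout randomly chosen blocks. An adaptive adversary can detect such a block and react to it, so each of our probes affects only the round in which it is made.

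### 3.1 Accumulators and Probes

Fix $R\ge25\sqrt{T\Lambda}$. The protocol runs in phases $r=0,1,\dots$ with parameters
$$R_r=\frac{2^rR}{25},\quad \eta_r=\frac{\Lambda}{R_r},\quad \lambda_r=\frac{4R_r}{T},\quad m=\big\lfloor(96k\eta_0)^{-2/3}\big\rfloor,\quad q_r=96k\eta_r\sqrt m.$$
The first phase with $25R_r\ge\sqrt{kT\Lambda}$ is *silent*. If it is reached, each site runs its own copy of Hedge with rate $\sqrt{8k\Lambda/T}$ until round $T$.

In this subsection, suppose that $m\ge4$ and that phase $0$ is not silent. Every non-silent phase then satisfies
$$q_rm\le2^{-r},\qquad 2km\eta_r\le1,\qquad 4\eta_r\le\lambda_r\le\frac1{16m},\qquad 2km^2\le T.\tag{3}$$
The first two inequalities follow from the definition of $m$, and $4\eta_r\le\lambda_r$ follows from $R_r^2\ge T\Lambda$. For the others, let $\nu=T/(k\Lambda)$. Since $k\eta_0>25/\sqrt\nu$, we have $m\le\nu^{1/3}/100$, and hence $\nu\ge1$. Together with $\lambda_r\le\nu^{-1/2}$, this gives $\lambda_rm\le1/100$ and $2km^2\le2k\nu/10^4\le T$.

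A non-silent phase consists of *epochs*. During an epoch, all sites hold the same distribution $\pi$. Each site divides its rounds into *batches* of length $m$ and notifies the coordinator whenever it completes one. The epoch ends at the $k$th notification, a counting rule from distributed monitoring [8]. Thus every epoch has at most $2km$ rounds, and every completed epoch has at least $km$.

We arrange the batches of an epoch in $2k$ *slots*. There are $k$ slots for the sites' current batches and $k$ for completed batches. An unused slot holds an empty batch. The coordinator knows which site stores each batch.

For a round of the epoch, let
$$x_t(i)=\langle\pi,\ell_t\rangle-\ell_t(i)\in[-1,1].$$
For each expert $i$, batch $b$ keeps a *level* $J_b(i)$, initially $1$, and accumulators $Y_b^1(i),Y_b^2(i),\dots$, initially $0$. After each round of the batch, $x_t(i)$ is added to the accumulator of the current level. If the absolute value of that accumulator reaches $2\sqrt m$, it is frozen and the level increases by one.

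As in threshold-triggered model synchronization [9], the triggers can be counted because they use disjoint segments of rounds. Each trigger needs at least $2\sqrt m$ rounds, so
$$J_b(i)\le1+\sqrt m/2\le\sqrt m,\qquad |Y_b^j(i)|\le3\sqrt m.\tag{4}$$
Using the levels at the end of epoch $e$, or at time $T$ if it is unfinished, define its *load* as
$$W_e=m\sum_{b}\mathbb E_{i\sim\pi}J_b(i)^2,$$
where the sum is over all $2k$ slots. By (3) and (4), $W_e\le2km^2\le T$.

---

**Algorithm 1: one round of a non-silent phase $r$**

*Initially, $r=0$, $\pi$ is uniform, and the phase load is $W=0$. Let $b$ be the current batch of the queried site.*

1. Draw $i,i'\sim\pi$ independently. Set $j\gets J_b(i)$ and $z\gets2\lambda_r\,j\,Y_b^j(i)$.
2. With probability $q_rj^2$, *probe*. The coordinator draws one of the $2k$ slots uniformly, fetches $y=Y_{b'}^j(i)$ from the batch $b'$ in that slot, and returns it. Set $z\gets z+y/(12\sqrt m)$.
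3. Play $i$ with probability $1/2+z$, and play $i'$ otherwise.
4. Observe $\ell_t$ and update the accumulators and levels of all experts. If $b$ now has $m$ rounds, notify the coordinator and start a new batch.
5. At the $k$th notification of the epoch, *refresh*. The coordinator collects $B_e$ and $W_e$ from the sites and adds $W_e$ to $W$.
   - If $W<25T$, it sets $\pi(i)\propto\pi(i)\exp(-\eta_rB_e(i))$.
   - Otherwise, it increases $r$, resets $W$ to zero, and makes $\pi$ uniform.

   It then broadcasts $(\pi,r)$, and all batches are discarded.

---

The algorithm is well defined. By (3) and (4), $q_rj^2\le1$. The local bet in step 1 has magnitude at most $4\lambda_rm\le1/4$, and the probe bet in step 2 has magnitude at most $1/4$.

Let $p_t$ be the law of $a_t$ given the past and $s_t$.

**Lemma 3.1 (The Bets Repay Staleness).** In every epoch $e$ of a non-silent phase $r$, and for every input sequence,
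$$\sum_{t\in e}\langle\pi-p_t,\ell_t\rangle\ \ge\ D_e+\frac{\lambda_r}2W_e-4\lambda_rkm.$$

*Proof.* Drop the subscript $r$, and let $U^j(i)=\sum_bY_b^j(i)$. Consider round $t$, with current batch $b$, and write $j_t=J_b(i)$. Given the draw $i$, the mean of $z$ is
$$\bar z_t(i)=2\lambda j_tY_b^{j_t}(i)+qj_t^2\cdot\frac{U^{j_t}(i)}{2k\cdot12\sqrt m}=2\lambda j_tY_b^{j_t}(i)+4\eta j_t^2U^{j_t}(i).$$
All values here are taken before the update. Since $x_t$ has mean zero under $\pi$ and $z$ is independent of $i'$,
$$\langle\pi-p_t,\ell_t\rangle=\langle p_t,x_t\rangle=\mathbb E_{i\sim\pi}\big[\bar z_t(i)x_t(i)\big].$$

Fix $i$ and omit it from the notation. We sum the two parts of $\bar z_tx_t$ using the identity $2Yx=(Y+x)^2-Y^2-x^2$.

A batch with final level $J$ has $J-1$ frozen accumulators, each with square at least $4m$. Its local bets therefore earn
$$\lambda\sum_jj\,(Y_b^j)^2-\lambda\sum_{t\in b}j_tx_t^2\ \ge\ \lambda m\big(2J(J-1)-J\big)\ \ge\ \lambda m(J^2-2).$$
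The last step is $(J-1)(J-2)\ge0$.

Round $t$ adds $x_t$ to $U^{j_t}$ and changes no other $U^j$. The probe bets therefore earn
$$2\eta\sum_jj^2(U^j)^2-2\eta\sum_{t\in e}j_t^2x_t^2\ \ge\ \eta X_e^2-2\eta m\sum_bJ_b^2.$$
Here we used $X_e=\sum_jU^j$, Cauchy–Schwarz, and $\sum_jj^{-2}\le2$.

Adding these bounds and averaging over $i\sim\pi$ gives $\eta V_e+(\lambda-2\eta)W_e-4\lambda km$. The claim follows from (2) and (3). ∎

### 3.2 Regret and Message Guarantees

**Theorem 3.1 (Regret–Message Tradeoff).** For every $R\ge25\sqrt{T\Lambda}$,
$$C^*(R)=O(\min\{T,Q\}).$$

The load plays two roles. It bounds the number of probes, and it also appears as a profit in Lemma 3.1. An adversary that causes many probes therefore pays for a restart with half the learning rate. The restart halves the probing rate, so the costs of the phases form a geometric series.

*Proof.* Hedge with rate $\gamma$ has regret at most $\Lambda/\gamma+\gamma T'/8$ on any $T'$ loss vectors, measured with its mixed actions [10, Theorem 2.2]. Summing over sites, the silent phase has regret at most $\sqrt{kT\Lambda/2}\le25R_r$. This covers the case in which phase $0$ is silent. If $m<4$, then $Q=\Omega(T)$, and centralized Hedge with $3T$ messages suffices. In the remaining case, run Algorithm 1.

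*Regret.* A non-silent phase has at most $T/(km)+1$ epochs. The terms $4km$ in Lemma 3.1 thus sum to at most $6T$. If the phase has total load $W$, then (1) and Lemma 3.1 give
$$\sum_t\langle p_t,\ell_t\rangle-\min_i\sum_t\ell_t(i)\ \le\ \frac{\Lambda}{\eta_r}+6\lambda_rT-\frac{\lambda_r}2W\ =\ R_r\Big(25-\frac{2W}T\Big),$$
where the sums range over the phase. A completed phase has $W\ge25T$ and contributes at most $-25R_r$. If $r$ is the last phase, the total is at most
$$25R_r-25\sum_{r'<r}R_{r'}=25R_0=R.$$
This bound holds on every path. Since $\ell_t$ is fixed before the coins of round $t$ are drawn, $\mathbb E\,\ell_t(a_t)=\mathbb E\langle p_t,\ell_t\rangle$. Hence $\mathbb E\operatorname{Reg}\le R$.

*Messages.* There are at most $T/m$ notifications. There are at most $T/(km)$ refreshes, each costing $3k$ messages. The conditional probe probabilities in epoch $e$ sum to at most $q_rW_e$, and every phase has load at most $26T$. By (3), the expected number of probes is at most $26T\sum_rq_r\le52T/m$. Each probe costs at most four messages. The expected total is at most $212T/m=O(\min\{T,Q\})$. ∎

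## 4 Lower Bounds

**Theorem 4.1 (Messages Needed against Adaptive Adversaries).** There are absolute constants $c_0,c>0$ such that, whenever $T\ge2k\Lambda$ and $1\le K\le c_0k$,
$$C^*(R)\ge c\min\big\{T/K,\ Q/K^{1/3}\big\},\tag{5a}$$
$$C^*(R)\ge c\min\big\{T,\ Q,\ (\sqrt n\,kT^2\Lambda)^{1/3}\big\}.\tag{5b}$$

The adversary creates staleness by pushing the losses at many sites in one direction, with a drift too weak for a single site to detect. As in lower bounds for switching-constrained optimization [11], it pushes only when the learner's position gains nothing from the push. It must also limit what a probe can earn. For (5a), it hides which sites hold useful data. For (5b), it targets a small group of experts, so that avoiding the group is worth little. We first describe what the two constructions share, and prove the theorem in Section 4.4.

### 4.1 Creating Staleness

Choose positive integers $m$, $h\le k$, and $d$. We require either $d=2$, or $d\ge5$ and $n\ge4d^2$. Set
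$$H=\frac hd,\qquad \eta=\sqrt{\frac{\Lambda}{HT}},\qquad \mu=\frac1{24\sqrt m},$$
and assume
$$dh\Lambda\le T,\qquad \eta hm\le1.\tag{6}$$
The first condition gives $H\le T/(4\Lambda)\le T\Lambda$, so $hm\le1/\eta\le T$.

Divide time into $N=\lfloor T/(hm)\rfloor\ge T/(2hm)$ *runs*. Each run consists of $h$ *windows* of $m$ rounds. Leftover rounds have zero loss. Apply Definition 2.2 with runs as blocks, and write $\pi$ for the distribution of the current run.

Let $\beta=3/4$ if $d=2$, and $\beta=1/(2d)$ otherwise. In both cases $n\beta\ge\sqrt n$. A run is *active* if $\|\pi\|_\infty\le\beta$. An inactive run has zero losses, so all later runs are inactive too.

In an active run, partition the experts into $d$ groups whose $\pi$-masses lie in $[1/(2d),3/(2d)]$. If every weight is at most $1/(2d)$, cut the partial sums where they first reach $1/d,2/d,\dots$. Otherwise $d=2$, and the heaviest expert forms one group. Losses will be constant on each group, so we index vectors by groups.

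The adversary draws a uniform *target* $Z\in\{1,\dots,d\}$. Independently of $Z$, it assigns the windows to $h$ distinct sites. Each construction specifies this assignment and two further items.

- A rule, based on the history before a window, that declares the window *usable*. The site of a usable window must still be in the state it had at the start of the run.
- A *reference law* $p$ on the groups for each live round. A round is *live* if its window is usable and no message was sent in an earlier round of that window. The law may depend only on the system's state at the start of the run, the partition, $\pi$, the round number, the queried site, and that site's earlier losses and coins in the window.

Given $p$, put $u=p-\pi$ and
$$\alpha_g=\frac{\max\{-u_g,0\}}{\sum_{g'}\max\{u_{g'},0\}},$$
with $\alpha=0$ if $u=0$. Call group $g$ *open* if $\alpha_g\le3/(2d)$. With $\mathbf e_g$ the $g$th unit vector, define
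$$v^g=\begin{cases}\mu\,(\mathbf e_g+\alpha_g\mathbf 1_{\{u>0\}})&\text{if $g$ is open},\\ 0&\text{otherwise.}\end{cases}$$
In a live round, the group losses are independent bits with mean vector $\frac12\mathbf 1+v^Z$. In all other rounds they are zero.

**Lemma 4.1 (Drift Vectors).** At least $d/3$ groups are open. Every $v=v^g$ satisfies
$$v\in[0,\mu]^d,\qquad \langle p-\pi,v\rangle\ge0,\qquad \langle\pi,v\rangle\le3\mu/d,\qquad \|v\|_2^2\le2\mu^2.$$
If $g$ is open, then $v_g-\frac1d\sum_{g'}v_{g'}\ge\mu/2$.

*Proof.* The entries of $u$ sum to zero, so $\sum_g\alpha_g\le1$. Hence at most $2d/3$ groups are not open. The remaining claims are trivial for those groups, so let $g$ be open.

If $\alpha_g>0$, then $u_g<0$. Thus $v_g=\mu$ and $v\in[0,\mu]^d$. Next, $\langle u,v\rangle=\mu(u_g+\max\{-u_g,0\})\ge0$, and $\langle\pi,v\rangle\le\mu(\pi_g+\alpha_g)\le3\mu/d$.

If $d=2$, then $\alpha_g\in\{0,1\}$, so openness gives $v=\mu\mathbf e_g$. If $d\ge5$, then $\|v\|_2^2\le\mu^2(1+9/(4d))$, and the average entry is at most $5\mu/(2d)$. Both cases give the last two claims. ∎

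Call a window of an active run *spoiled* if it is unusable or contains a message. Let $S$ be the total number of spoiled windows, and let
$$G=\sum_t\big(\ell_t(a_t)-\langle\pi,\ell_t\rangle\big).$$

**Lemma 4.2 (Unspoiled Windows Force Regret).** Let $c_1=10^{-7}$. If $\mathbb ES\le hN/16$, then
$$\mathbb E\operatorname{Reg}\ge\mathbb EG+c_1\sqrt{HT\Lambda}.$$

*Proof.* Fix the history before an active run, a window, and its site. Start the site from its state at the beginning of the run. Record its losses and coins until it first sends a message or the window ends. Let $P_g$ be the law of this record with target $g$, and let $P_0$ be its law when all loss bits are fair.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12+a)\|\mathrm{Ber}(\frac12))\le4a^2$. The chain rule and Lemma 4.1 therefore give $\mathrm{KL}(P_g\|P_0)\le8\mu^2m$. By Pinsker's inequality, the total variation distance is at most $1/12$.

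Let $F_g$ be the fraction of the $m$ rounds that either follow the round of the first message or have $g$ open. This is a function of the record, and $\sum_gF_g\ge d/3$ always. Hence the numbers $f_g=\mathbb E_{P_g}F_g$ satisfy
$$\frac1d\sum_gf_g\ge\frac13-\frac1{12}=\frac14.\tag{7}$$

Now consider the actual run. Condition on $Z$, the window's site, and the history before the window. If the window is usable, its record has law $P_Z$, and the number of live rounds with $Z$ open is at least $m(F_Z-\mathbf 1\{\text{spoiled}\})$. If it is unusable, that number is $0\ge m(f_Z-1)$. Since $Z$ is uniform and independent of the site, (7) shows that the expected number is at least $m(1/4-\Pr[\text{spoiled}])$, given the history before the run.

For an active run $e$, let $\Delta_e=B_e(Z)-\frac1d\sum_gB_e(g)$. For an inactive run, let $\Delta_e=0$. Each live round with $Z$ open adds at least $\mu/2$ to $\Delta_e$ in conditional expectation, and every other round adds zero. Therefore
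$$\sum_e\mathbb E\Delta_e\ge\frac{\mu m}2\Big(\frac h4\sum_e\Pr[e\text{ is active}]-\mathbb ES\Big).\tag{8}$$

By (1), $\operatorname{Reg}-G$ is the sum of the nonnegative terms $D_e$ and $\eta^{-1}\ln(n\|\pi_{N+1}\|_\infty)$. Suppose first that the last run is inactive with probability at least $1/2$. Since $n\beta\ge\sqrt n$, the logarithmic term then has mean at least $\Lambda/(4\eta)=\sqrt{HT\Lambda}/4$.

Otherwise, every run is active with probability at least $1/2$, and (8) is at least $\mu mhN/32$. Each group has mass at least $1/(2d)$, so in an active run
$$V_e=\min_a\sum_g\pi_g(B_e(g)-a)^2\ge\frac1{2d}\min_a\sum_g(B_e(g)-a)^2\ge\frac{\Delta_e^2}{2d}.$$
By (2) and Cauchy–Schwarz,
$$\sum_e\mathbb ED_e\ge\frac{\eta}{8d}\,N\Big(\frac{\mu mh}{32}\Big)^2\ge\frac{\eta HT}{16\cdot768^2}\ge c_1\sqrt{HT\Lambda}.\qquad∎$$

In the next two subsections, $C$ bounds the protocol's expected number of messages against every adaptive adversary.

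### 4.2 Hiding the Informative Sites

Take $d=2$. Form $h$ disjoint pools of $b=\lfloor k/h\rfloor$ sites each. In every active run, the site of window $w$ is drawn uniformly from pool $w$, independently of everything else.

The reference law is the law of the group that the queried site would choose in this round if every other node were in its state from the start of the run. This includes the effect of any conversation before the action. If the simulated conversation is undefined or does not terminate, its outcome is taken to be group $1$.

For a site $s$ in pool $w$, let $\sigma_w(s)$ be the probability under $P_Z$ that $s$ sends no message in window $w$. Call the window *loud* if $\sum_s\sigma_w(s)<b/2$. A window is usable if no earlier window of the run was loud or contained a message.

**Lemma 4.3 (Hidden Sites).** This adversary satisfies $\mathbb ES\le2hC$ and $\mathbb EG\ge-16\mu HC/k$.

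*Proof.* If a run has a spoiled window, then either it contains a message, or its first loud window was usable and had no message. A usable loud window has a message with probability above $1/2$. The second event is thus no more likely than the first. Each run has $h$ windows, so $\mathbb ES\le2hC$.

Say that a live round has a *hit* if its conversation before the action reaches the site of an earlier window of the run. No message precedes a live round within its run. Apart from the queried site, only those earlier sites have changed state. Without a hit, the real and simulated actions therefore agree when they use the same coins. By Lemma 4.1, the round contributes at least $-\mu\Pr[\text{hit}\mid\text{past}]$ to $G$ in conditional expectation.

Fix a window $w$. We bound the probability that its site is hit. Generate the loss bits from independent uniform variables. Condition on the history before the run, on $Z$, and on the site choices, uniform variables, and coins of all other windows of the run. This determines whether $w$ is usable and whether it is loud. Its site can be hit only if $w$ is usable and not loud, so assume both.

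If $w$ has no message, the later windows evolve identically up to the run's first message, whichever site of pool $w$ was drawn. A hit is possible only if that message starts a conversation before the action in a live round. Simulate this conversation with every site of pool $w$ in its state from the start of the run. Let $s^1,\dots,s^L$ be the distinct sites of pool $w$ that it contacts, in order. The real conversation is the same until it reaches the site drawn for $w$.

Put
$$x=\sum_{l\le L}\sigma_w(s^l)\le L,\qquad y=\sum_s\sigma_w(s)\ge\max\{x,b/2\}.$$
The site is hit with conditional probability $x/b$. Let $M_w$ count the messages exchanged with pool $w$ in this run. Since $l\ge\sum_{l'\le l}\sigma_w(s^{l'})$, the conditional mean of $M_w$ is at least
$$\frac1b\Big(\sum_{l\le L}l\,\sigma_w(s^l)+L(y-x)\Big)\ge\frac1b\Big(\frac{x^2}2+x(y-x)\Big)\ge\frac{xy}{2b}\ge\frac x4.$$
Thus the site is hit with probability at most $4\,\mathbb EM_w/b$. The pools are disjoint, so the expected number of hits over all runs is at most $4C/b\le8hC/k=16HC/k$. ∎

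### 4.3 Targeting a Small Group

Take $h=k$ and assign window $w$ to site $w$. A window is usable if its site has received no message earlier in the run. The reference law is the law of the chosen group conditional on no conversation before the action. If that event has probability zero, use $p=\pi$.

**Lemma 4.4 (Small Groups).** This adversary satisfies $\mathbb ES\le C$ and $\mathbb EG\ge-3\mu HC/k$.

*Proof.* Charge each spoiled window to a message of the same run that involves its site. No message is charged twice, so $\mathbb ES\le C$.

Consider a live round. Conditional on no conversation before the action, its expected contribution to $G$ is $\langle p-\pi,v^Z\rangle\ge0$. Conditional on such a conversation, the contribution is at least $-\langle\pi,v^Z\rangle\ge-3\mu/d$, because $v^Z\ge0$. Summing gives $\mathbb EG\ge-3\mu C/d=-3\mu HC/k$. ∎

### 4.4 The Resulting Tradeoff

*Proof of Theorem 4.1.* Let $\kappa=h$ for the adversary of Section 4.2, and $\kappa=1$ for that of Section 4.3. Assume $dh\Lambda\le T$, and choose
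$$m=\max\big\{1,\lfloor(\kappa k\eta)^{-2/3}\rfloor\big\}.$$
If $\kappa k\eta\le1$, then $\eta hm\le(\kappa k\eta)^{1/3}\le1$. Otherwise $m=1$ and $\eta h=\sqrt{dh\Lambda/T}\le1$. Hence (6) holds.

Suppose that
$$C\le\frac{c_1}3\,T\min\big\{\kappa^{-1},\ \kappa^{-1/3}(k\eta)^{2/3}\big\}.\tag{9}$$
In both cases, the choice of $m$ gives
$$C\le\frac{T}{64\kappa m}\qquad\text{and}\qquad C\le\frac{c_1}2\,k\eta T\sqrt m.$$
By Lemmas 4.3 and 4.4, the first bound implies $\mathbb ES\le hN/16$. The second implies $\mathbb EG\ge-\frac{c_1}2\eta HT=-\frac{c_1}2\sqrt{HT\Lambda}$. Lemma 4.2 now yields
$$\mathbb E\operatorname{Reg}\ge\frac{c_1}2\sqrt{HT\Lambda}.$$
This exceeds $R$ whenever $H\ge H_0:=5K/c_1^2$. In that case, $C^*(R)$ is at least the right side of (9). Choose $c_0$ small enough that $2H_0\le k$.

For (5a), use Section 4.2 with $h=\lceil2H_0\rceil\le k$. Then $H\ge H_0$ and $dh\Lambda\le2k\Lambda\le T$. Since $\kappa=\Theta(K)$ and $\eta=\Theta(\Lambda/R)$, the right side of (9) has the order stated in (5a).

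For (5b), use Section 4.3. Let
$$d^*=\min\{k/H_0,\ \sqrt n/2,\ T/(k\Lambda)\}.$$
Take $d=\lfloor d^*\rfloor$ if $d^*\ge5$, and $d=2$ otherwise. This choice is admissible and satisfies $H\ge H_0$, $dk\Lambda\le T$, and $d\ge d^*/3$. Since $k\eta=\sqrt{dk\Lambda/T}\le1$, the right side of (9) equals $\frac{c_1}3(dkT^2\Lambda)^{1/3}$. The three terms of $d^*$ give the three terms of (5b). ∎

**Corollary 4.1 (Message Complexity).** Let $T\ge2k\Lambda$.

1. If $K\ge625$ is fixed and $k\ge K/c_0$, then for every $n\ge2$,
$$C^*(R)=\Theta\big(\min\{T,(k^2T^2\Lambda)^{1/3}\}\big).$$
2. If $625\le K\le c_0k$ and $n\ge(k/K)^2$, then, with absolute constants,
$$C^*(R)=\Theta\big(T\min\{1,(k\Lambda/R)^{2/3}\}\big).$$
3. As $k\to\infty$, regret $o(\sqrt{kT\Lambda})$ is attainable with $o(T)$ messages if and only if $k\Lambda=o(T)$.

Part 3 answers the question of [1]. By part 1, sublinear communication suffices even for regret of the centralized order precisely when $k^2\Lambda=o(T)$.

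*Proof.* Parts 1 and 2 combine Theorem 3.1 with (5a) and (5b), respectively.

For part 3, suppose that $k\Lambda=o(T)$. Set $\delta=\max\{25/\sqrt k,(k\Lambda/T)^{1/4}\}$ and $R=\delta\sqrt{kT\Lambda}$. Then $\delta\to0$ and $Q/T\le(k\Lambda/T)^{1/6}\to0$, so Theorem 3.1 applies. Conversely, (5b) with $K=c_0k$ shows that regret $o(\sqrt{kT\Lambda})$ needs $\Omega(T(k\Lambda/T)^{1/3})$ messages. ∎

**Proposition 4.1 (Rushing Adversaries).** Let $T\ge2k\Lambda$. Suppose that a protocol sends at most $T/32$ messages in expectation against every rushing adversary. Then some rushing adversary forces expected regret $\Omega(\sqrt{kT\Lambda})$.

*Proof.* Use Section 4.3 with $d=2$ and $m=1$, which satisfy (6). Modify the adversary to use zero loss whenever a conversation precedes the action. The proof of Lemma 4.4 now gives $\mathbb EG\ge0$ and $\mathbb ES\le T/32\le kN/16$.

Each window is a single round. In a usable window, the indicator that $Z$ is open and no conversation precedes the action is still at least $F_Z-\mathbf 1\{\text{spoiled}\}$. Thus (8) holds, and the rest of the proof of Lemma 4.2 is unchanged. The expected regret is at least $c_1\sqrt{kT\Lambda/2}$. ∎

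## 5 Conclusion

Against an adaptive adversary, distributed sites can attain regret of the centralized order with $\Theta(\min\{T,(k^2T^2\ln n)^{1/3}\})$ messages. The saving comes from probes made after the loss is fixed, and it disappears when the adversary can see those probes first.

Our bounds determine the whole tradeoff when there are many experts. When $n<(k/K)^2$ and $1\ll K\ll k$, they can differ by a polynomial factor, and we leave that part of the curve open. It also remains open how many messages are needed against an adversary that sees the chosen experts but not the messages or coins.
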